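\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref,cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\Rch}{\mathcal R}
\newcommand{\xw}{\hat x_{\mathrm{wt}}}
\newcommand{\xa}{\hat x_{\mathrm{av}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\title{A cube-root law for equivariant splitting:\\
Sharp measurement bounds for shift-invariant models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant splitting trains a reconstruction network on data from one incomplete
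operator, and returns posterior means when certain matrices have full rank. We determine
what this guarantee costs, optimizing over all linear operators and all data-independent
linear splitting rules. We consider noiseless measurements, finite groups, and minimizers
of the expected loss over all functions. For cyclic shifts on $\R^n$, exact recovery of
$k$-dimensional models takes $\Theta((nk)^{1/3}+k)$ measurements with the weighted
test-time estimator and $\Theta(\sqrt n+k)$ with the plain average, although $2k+3$ generic
measurements identify the model. With $o(n^{1/3})$ measurements, the weighted estimator
misses almost all the energy of almost every pure sinusoid. We also study uniformly random
splits that keep a fixed fraction $s$ of the rows. For every operator and every group of
order $O(n^\beta)$, asymptotically at least a fraction $s^{\lfloor\beta\rfloor}$ of these
splits constrain only $o(n)$ directions beyond the row space, and this fraction is optimal.
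\end{abstract}

\section{Introduction} \label{sec:intro}

A noiseless linear inverse problem asks for a signal $x\in\R^n$ given
\begin{equation}
    y=Ax,\qquad A\in\R^{m\times n},\quad m<n .
\end{equation}
When only samples of $y$ are available for training, some assumption must supply the
information that $A$ discards. A successful choice is that the distribution of $x$ is
invariant under a group $\G$ of transformations \citep{chen21}. For cyclic shifts this
assumption is very strong: $2k+3$ generic measurements identify a $k$-dimensional signal
set, however large $n$ is \citep{tachella23}.

\citet{sechaud25} turn invariance into a regression problem. Their method, equivariant
splitting (ES), hides part of $y$ and trains a network to predict it, using one network
evaluation per sample. They prove that the minimizer is the posterior mean given the
retained part, provided that a matrix $Q$ attached to the split is invertible. If only the
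average $\bar Q$ of these matrices is invertible, a weighted combination of the outputs is
still a combination of posterior means. The one necessary condition they give is that $A$
must not be equivariant.

This leaves open how few measurements the method can work with. When the training data
come from $|\G|$ independent operators, splitting needs about $2k+n/|\G|$ rows, close to
what identification needs \citep{tachella26}. With $n$ shifts, the same count suggests that
$O(k)$ rows should do. We show that they do not. The transformed copies of one operator
cannot be designed independently, and few of them can share an informative split.

All our results concern noiseless data, finite groups and minimizers of the expected loss
over all functions. We make four contributions.
\begin{enumerate}
    \item We bound the error of ES from below for every operator and every linear
    splitting rule. For shifts, the mean relative error on pure sinusoids is at least
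    $1-2\sqrt{m^3/n}$ with the weighted estimator. It is at least $1-2\sqrt{m^2/n}$ with
    the plain average of the least-norm minimizer (\Cref{th:lower}).
    \item For cyclic shifts, we find the number of measurements needed for exact recovery
    of $k$-dimensional models, up to absolute constants: $(nk)^{1/3}+k$ and $\sqrt n+k$
    respectively (\Cref{th:sharp}). With $r$ exact rounds of splitting, it becomes
    $n^{1/3^r}$ for fixed $k$ and $r$ (\Cref{th:rounds}).
    \item We prove a sharp limit for uniformly random splits (\Cref{th:uniform}). For
    shifts, rotations and flips at the split ratio $0.8$ of \citet{sechaud25}, no operator
    with $m\le0.99n$ has an invertible $Q$ on more than $20\%+o(1)$ of its splits.
    \item We show that a change of loss cannot help. For a split with no symmetry, the
    directions excluded by our bounds are not determined by the measurement distribution
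    over the class of all invariant priors (\Cref{prop:converse}).
\end{enumerate}

\section{Related work}

\textbf{Splitting and its rank condition.}
Splitting losses were developed for MRI \citep{yaman20} and analyzed for randomly varying
operators \citep{millard23,daras23}. The closest necessary condition that we know is due to
\citet{tachella26}. If $|\G|$ operators share a split with $2k+1$ rows, then full rank
requires $|\G|(m-2k-1)+2k+1\ge n$, and generic held-out rows attain this bound.
\citet{walder26} give a related count for a fixed supervision set whose transformed copies
must cover the measurement domain. For a group of order $n$, these counts do not grow with
$n$. Our lower bounds do.

\textbf{Model identification.}
\citet{tachella23} give the condition $m>2k+2$ quoted above. They also show, with
characteristic functions, that finitely many incomplete operators cannot identify
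arbitrary distributions. \Cref{prop:converse} adapts the classical construction of signed
measures with vanishing projections \citep{heppes56} to posterior means.

\textbf{Isotropic scaling and difference sets.}
A mask $S\subset\Z_n$ satisfies $\sum_g|S\cap(S+g)|=|S|^2$. Our main lemma is a substitute
for this identity that holds for any subspace and any finite group. For irreducible
representations, Schur's lemma and a trace inequality suffice; see \citet{jezernik26}. In
the reducible case we first rescale the subspace by minimizing a log-determinant. That idea
comes from radial isotropic position \citep{barthe98,forster02} and the Brascamp--Lieb
inequalities \citep{bennett08}, and we prove the variant that we need. Our constructions
combine nested arrays \citep{pal10} with the delay-embedding argument of \citet{sauer91}.

\section{Background} \label{sec:background}

A finite group $\G$ acts on $\R^n$ by orthogonal matrices $T_g$. A \emph{prior} is an
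invariant distribution of $x$ with finite second moments. We write $V=\row(A)$ and
$V_g=\row(AT_g)=T_g^\top V$, and $\Pi_E$ is the orthogonal projector onto a subspace $E$.

\subsection{Equivariant splitting}

A \emph{splitting rule} is a finitely supported distribution of matrices $M$ with $m$
columns. For $M$ in its support, $B=MA$ is a \emph{split}. Usually $M$ selects rows, but we
allow any matrices. With $x$, $M$ and a uniform $g\in\G$ independent, the expected ES loss
is $\E\|AT_gf(My,MAT_g)-y\|^2$. Define
\begin{equation}
    Q_B=\E\{(AT_g)^\top AT_g\mid MAT_g=B\},\qquad
    \bar Q=\E_M\{Q_{MA}\},\qquad x_B=\E\{x\mid Bx\}.
\end{equation}
The vector $x'=T_g^{-1}x$ has the same law as $x$ and is independent of $(g,M)$. The loss
therefore equals $\E\{(f(Bx',B)-x')^\top Q_B(f(Bx',B)-x')\}$ with $B=MAT_g$. As in
\citet{sechaud25}, it follows that $f$ is a minimizer exactly when
\begin{equation} \label{eq:minimizers}
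    Q_B\,\big(f(Bx,B)-x_B\big)=0\quad\text{almost surely, for every such }B .
\end{equation}
The range of $Q_B$ is the sum of the spaces $V_g$ for which $M'AT_g=B$ for some $M'$ in the
support of the rule. Hence every split satisfies
\begin{equation} \label{eq:reach}
    V\subset\range Q_B\subset\Rch(B):=\sum_{g:\ \row(B)\subset V_g}V_g .
\end{equation}

\subsection{Test-time estimators}

\citet{sechaud25} combine the outputs for different splits $B=MA$ in two ways:
\begin{equation}
    \xw=\bar Q^\dagger\,\E_M\{Q_Bx_B\},\qquad
    \xa=\E_M\{f_B\},\quad f_B=Q_B^\dagger Q_Bx_B .
\end{equation}
The \emph{weighted estimator} $\xw$ is that of their Proposition~1, with a pseudo-inverse
in case $\bar Q$ is singular. By \cref{eq:minimizers}, it is the same for all minimizers.

The \emph{plain average} $\xa$ is that of their Algorithm~2, with infinitely many splits.
It does depend on the minimizer, and we use the least-norm one, $f_B$. If $f_B+v$ is a
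minimizer then so is $f_B-v$, and by convexity one of the two does no better than $f_B$.
Moreover $Q_{BT_h}=T_h^\top Q_BT_h$, so the least-norm minimizer is an equivariant
reconstructor in their sense. Imposing equivariance does not exclude it.

For shifts, $\G=\Z_n$ acts cyclically on $\R^n$. The space then has a unique decomposition
into irreducible invariant subspaces, one plane or line for each frequency. A
\emph{sinusoid prior} is the standard Gaussian on one of them.

\section{Results} \label{sec:results}

\Cref{subsec:lower} gives the lower bounds and \Cref{subsec:sharp} matches them.
\Cref{subsec:uniform} treats uniformly random splits, and \Cref{subsec:converse} considers
other losses. The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Lower bounds for all operators} \label{subsec:lower}

Rank alone says little about performance. Let $A$ measure the mean of $x$ and one pixel,
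and let $B$ keep the mean. For shifts, $Q_B$ is then invertible, but $x_B$ is useless. Our
first result therefore bounds the error, and assumes nothing about the splits.

\begin{restatable}{theorem}{thLower} \label{th:lower}
Fix a finite group, an operator with $m$ rows and a splitting rule. Let $(\hat x,\alpha)$
be $(\xw,3)$ or $(\xa,2)$. There is an orthogonal decomposition $\R^n=\bigoplus_iE_i$ into
irreducible invariant subspaces such that
\begin{equation}
    \sum_i\frac{\dim E_i}{n}\,e_i\ \ge\ 1-\frac{2\sqrt{|\G|\,m^\alpha}}{n},
    \qquad e_i=\min\Big\{1,\frac{\E_i\|\hat x-x\|^2}{\dim E_i}\Big\}.
\end{equation}
Here $\E_i$ refers to training and testing with the standard Gaussian prior on $E_i$.
\end{restatable}

For shifts, the right side is $1-2\sqrt{m^\alpha/n}$. The decomposition is then unique, so
the bound also holds for randomly drawn operators and rules. The proof gives the following
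quantitative form of the rule that $A$ must not be equivariant.

\begin{restatable}{corollary}{corRank} \label{cor:rank}
If no split vanishes on a nonzero invariant subspace, then $\rank Q_B\le m^2|\G|/n$ for
every split, and $\rank\bar Q\le m^3|\G|/n$.
\end{restatable}

For masks and shifts the reason is simple. At most $m^2$ shifts of a mask meet the mask,
and each of them reveals at most $m$ pixels. A general row space can meet all its shifts,
for instance when it contains a pure frequency. \Cref{lem:filter} removes this obstacle
with an equivariant filter that discards few directions.

\subsection{Matching constructions} \label{subsec:sharp}

A \emph{$k$-dimensional model} is a prior whose support has upper box-counting dimension at
most $k$ in every ball. A \emph{design} is a random pair of an operator and a splitting
rule, drawn without knowledge of the prior. Let $m_{\mathrm{wt}}(n,k)$ be the least $m$ for
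which some design with $m$ rows has the following property: for each $k$-dimensional model,
with probability at least $1/2$ over the design, $\xw=x$ almost surely. Define
$m_{\mathrm{av}}(n,k)$ in the same way from $\xa$.

\begin{restatable}{theorem}{thSharp} \label{th:sharp}
Let $\G=\Z_n$ with $n\ge8$, and let $k$ be even with $2\le k<n/2$. Then
\begin{align}
    \max\{k,\tfrac17(nk)^{1/3}\}\ &\le\ m_{\mathrm{wt}}(n,k)\ \le\ 4(nk)^{1/3}+4k+2,\\
    \max\{k,\tfrac14\sqrt n\}\ &\le\ m_{\mathrm{av}}(n,k)\ \le\ 2\lceil\sqrt n\rceil+2k .
\end{align}
The lower bounds hold already for Gaussian priors on subspaces. The upper bounds are
attained with probability one by subsampled random convolutions, with splits that select
rows, and for every minimizer of the loss.
\end{restatable}

Thus, for fixed $k$, ES needs polynomially many measurements where identification needs a
constant number. The weighted estimator is also strictly more economical than the plain
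average. We do not claim that these constructions are stable under noise.

The cube root comes from splitting only once. Suppose that $\bar Q$ is singular but the
weighted estimator returns $\bar Q^\dagger\bar Qx$. Its output then provides measurements
from a larger operator, whose rows are any basis of $\range\bar Q$, and these can be split
again. Fix the bases and the splitting rules in advance. We say that \emph{$r$ rounds
learn} a prior if each round returns its own $\bar Q^\dagger\bar Qx$ and the last round
returns $x$, almost surely.

\begin{restatable}{theorem}{thRounds} \label{th:rounds}
Let $\G=\Z_n$ and $r\ge1$. If $r$ rounds starting from $m$ rows learn every sinusoid prior,
then $m\ge n^{1/3^r}$. For each integer $k<n/2$, there is a design with
$m\le3^{r+1}(2k+1)\,n^{1/3^r}$ for which $r$ rounds learn any given $k$-dimensional model
with probability one.
\end{restatable}

\subsection{Uniformly random splits} \label{subsec:uniform}

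The constructions above choose the splits together with the operator. The \emph{uniform
rule} instead keeps $m_1=sm$ rows, chosen and ordered uniformly at random, where $0<s<1$.
This rule is limited even when $m$ is proportional to $n$.

\begin{restatable}{theorem}{thUniform} \label{th:uniform}
Fix a finite group, an operator, and integers $0\le j\le m_1$ and $t\ge1$. There is a
subspace $U\supset V$ with $\dim U\le\rank A+(j+1)\,t\,|\G|^{1/(j+1)}$ such that, under the
uniform rule,
\begin{equation}
    \Pr\{\range Q_B\subset U\}\ \ge\ \prod_{i=0}^{j-1}\frac{m_1-i}{m-i}-|\G|(1-s)^{t+1}.
\end{equation}
For $j\le1$, the same holds with $\Rch(B)$ in place of $\range Q_B$.
\end{restatable}

The proof finds at most $j$ rows whose retention blocks almost all learning in the
nullspace.

\begin{restatable}{corollary}{corUniform} \label{cor:uniform}
Use the uniform rule, and let $m,n\to\infty$ with $m_1/m\to s\in(0,1)$.
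\begin{enumerate}
    \item If $|\G|=O(n^\beta)$, then $\rank Q_B\le m+o(n)$ with probability at least
    $s^{\lfloor\beta\rfloor}-o(1)$.
    \item For each $\beta\ge1$, there are permutation groups of order at most $n^\beta$ and
    masks with $m\sim n/2$ such that $\rank Q_B=n-o(n)$ with probability at least
    $1-s^{\lfloor\beta\rfloor}-o(1)$.
    \item If $\G=\Z_n$ and $d=n-\rank A$ satisfies $d/(\sqrt n\log n)\to\infty$, then the
    errors on the sinusoid priors satisfy $\sum_i\E_i\|\xa-x\|^2\ge(s^2-o(1))\,d$.
\end{enumerate}
\end{restatable}

In the third statement, the learning-free estimator $A^\dagger y$ has total error exactly
$d$. At $s=0.8$, the gain of $\xa$ over it is thus asymptotically below $2$ dB on these
priors, for every such operator.

\subsection{Other losses} \label{subsec:converse}

The ES loss constrains the output only within $\Rch(B)$. This limit is shared by every
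method that is required to work for all priors.

\begin{restatable}{proposition}{propConverse} \label{prop:converse}
Let $B$ be a split with $BT_g\ne B$ for all $g\ne e$, and let $u\in\R^n$. If $u\in\Rch(B)$,
then the law of $Ax$ determines $\langle u,x_B\rangle$ as a function of $Bx$, for every
prior. Otherwise, there are two priors with smooth positive densities that give the same
law of $Ax$ and different functions $\langle u,x_B\rangle$.
\end{restatable}

For shifts, the condition on $B$ holds for every nonempty set of pixels.

\section{Examples}

We evaluate \Cref{th:uniform} at the sizes used by \citet{sechaud25}, with the uniform rule
and $s=0.8$.

\textbf{Image inpainting.}
Here $n=3\cdot128^2$, $|\G|=128^2$ and $m\approx0.3n$. Take $j=1$ and $t=8$. For every
operator of this size, at least $79\%$ of the splits have $\dim\Rch(B)\le m+2048$. The
additional directions are about $6\%$ of the nullspace. For masks, \Cref{prop:converse}
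then shows that no loss yields $x_B$ for all priors on these splits.

\textbf{MRI and computed tomography.}
The group of right-angle rotations and flips has order $8$. Take $j=0$ and $t=5$. For every
operator, at least $99.9\%$ of the splits have $\rank Q_B\le m+40$.

These bounds contradict neither the theorems nor the experiments of that paper. They show
that, under the uniform rule, the invertibility of $Q_B$ cannot account for the
experiments. In the remaining directions, the output is decided by the architecture and the
training procedure.

\section{Conclusion}

For cyclic shifts and noiseless data, we determined how many measurements ES needs for
exact recovery, up to constants and over all linear operators and splitting rules. The
answer is polynomial in $n$ even for a single sinusoid, and each further exact round of
splitting takes a cube root. For uniformly random splits, the order of the group limits how
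often the rank condition can hold. Our analysis does not cover continuous groups or
restricted network classes. In \Cref{th:sharp}, the dependence on $k$ is proved only for
exact recovery. Since ES works well in practice, restricted classes seem the most important
case to study next.

\appendix
\section{Proofs} \label{sec:proofs}

We begin with four lemmas. Each result of \Cref{sec:results} is then restated and proved.

\begin{lemma} \label{lem:filter}
For every $\tau>0$, there is a symmetric matrix $L$ commuting with all $T_g$ such that
$\dim\ker L\le m/\tau$ and the projector $P=\Pi_{LV}$ satisfies
\begin{equation}
    \bar P:=\frac1{|\G|}\sum_gT_g^\top PT_g\ \preceq\ \tau I .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Choice of the kernel.} For an invariant subspace $E$, put $\rho(E)=\dim\Pi_EV$. Among
the invariant subspaces minimizing $\rho(E)-\tau\dim E$, take one of least dimension, and
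write $N=\dim E$. Comparison with $\R^n$ gives $-\tau N\le m-\tau n$, so $n-N\le m/\tau$.
If $\rho(E)=0$, take $L=\Pi_E$. Assume from now on that $\rho(E)>0$. By the choice of $E$,
there is $\eta>0$ such that
\begin{equation} \label{eq:stable}
    \tau(N-\dim E')-\big(\rho(E)-\rho(E')\big)\ge\eta
    \quad\text{for all invariant }E'\subsetneq E .
\end{equation}
Indeed, the left side is positive and takes finitely many values.

\emph{A variational problem.} Identify $E$ with $\R^N$, and let the columns of $W$ be a
basis of $\Pi_EV$. Let $\mathcal C$ be the set of symmetric matrices $X$ on $E$ that commute
with the group and satisfy $0\prec X\preceq I$. We claim that
\[
    \Phi(X)=\log\det(W^\top XW)-\tau\log\det X
\]
attains its infimum on $\mathcal C$.

Take a minimizing sequence. Write each term as
$X=O\,\mathrm{diag}(\lambda_1,\dots,\lambda_N)\,O^\top$, with $O$ orthogonal and
$1=:\lambda_0\ge\lambda_1\ge\dots\ge\lambda_N>0$. Put
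$\delta_j=\log(\lambda_j/\lambda_{j+1})$ for $0\le j<N$. After passing to a subsequence,
$O$ converges to some $O_\infty$ and the set $\mathcal J=\{j:\delta_j>0\}$ is constant. For
$j\in\mathcal J$, the first $j$ columns of $O$ span a sum of eigenspaces of $X$, which is
invariant. The span $E^{(j)}$ of the first $j$ columns of $O_\infty$ is therefore invariant
as well.

Scan the rows of $O_\infty^\top W$ in order, keeping each row that is independent of those
before it. The resulting index set $\mathcal I$ has size $\rho(E)$, and
$|\mathcal I\cap\{1,\dots,j\}|=\rho(E^{(j)})$ for $j\in\mathcal J$. The minor of $O^\top W$
indexed by $\mathcal I$ has a nonzero limit. By the Cauchy--Binet formula, there is $c>0$
such that $\det(W^\top XW)\ge c\prod_{i\in\mathcal I}\lambda_i$ far along the sequence.
Substituting $\log\lambda_i=-\sum_{j<i}\delta_j$ and using \cref{eq:stable}, we get
\[
    \Phi(X)\ge\log c+\sum_{j\in\mathcal J}\delta_j
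    \Big[\tau(N-j)-\big(\rho(E)-\rho(E^{(j)})\big)\Big]
    \ge\log c+\eta\log\frac1{\lambda_N}.
\]
Thus $\lambda_N$ stays away from zero, and a subsequence converges in $\mathcal C$. This
proves the claim.

\emph{Optimality.} Let $X$ be a minimizer, and let $L=X^{1/2}$, extended by zero on
$E^\perp$. Then $P=LW(W^\top XW)^{-1}W^\top L$. Let $Y$ be the projector onto the top
eigenspace of $\bar P$ in $E$. It commutes with the group, so
$L(I-\epsilon Y)L\in\mathcal C$ for $0\le\epsilon<1$. Differentiating $\Phi$ along this path
at $\epsilon=0$ gives $\tau\tr Y-\tr(PY)\ge0$. Since
$\tr(PY)=\tr(\bar PY)=\lambda_{\max}(\bar P)\tr Y$, the lemma follows.
\end{proof}

\begin{lemma} \label{lem:counts}
Let $L$ be as in \Cref{lem:filter}, and let $B$ be a split.
\begin{enumerate}
    \item[(a)] If $BL\ne0$, then $\dim\Rch(B)\le\tau m|\G|$.
    \item[(b)] For each $\kappa>0$, there is a subspace $U_\kappa$, independent of $B$,
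    with $\dim U_\kappa\le\tau m^2|\G|/\kappa$ and $\Rch(B)\subset U_\kappa$ whenever
    $\rank(BL)\ge\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $P_g=T_g^\top PT_g$ is the projector onto $LV_g$, and
$\rank(BL)=\dim(L\row(B))$.

(a) Take $v\in\row(B)$ with $Lv\ne0$. If $\row(B)\subset V_g$, then $P_gLv=Lv$. Since
$\sum_g\|P_gLv\|^2\le\tau|\G|\,\|Lv\|^2$, this holds for at most $\tau|\G|$ elements $g$.
Each contributes at most $m$ dimensions to $\Rch(B)$.

(b) Orthogonal projectors satisfy $\dim(E\cap F)\le\tr(\Pi_E\Pi_F)$. Hence
\[
    \sum_g\dim L(V\cap V_g)\le\sum_g\tr(PP_g)=|\G|\tr(P\bar P)\le\tau m|\G| .
\]
Let $U_\kappa$ be the sum of the spaces $V_g$ with $\dim L(V\cap V_g)\ge\kappa$. There are
at most $\tau m|\G|/\kappa$ such $g$. If $\row(B)\subset V_g$, then
$\row(B)\subset V\cap V_g$, so $\rank(BL)\ge\kappa$ implies that $g$ is one of them.
\end{proof}

\begin{lemma} \label{lem:exact}
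If $\xw=\bar Q^\dagger\bar Qx$ almost surely, then $Ax$ is almost surely a function of $Bx$,
for every split $B$.
\end{lemma}

\begin{proof}
Multiply by $\bar Q$. Since $\range Q_B\subset\range\bar Q$, this gives
$\E_M\{Q_B(x-x_B)\}=0$. Take the inner product with $x$, and then the expectation over $x$.
As $x-x_B$ is orthogonal to functions of $Bx$, we obtain
$\E_M\E\{(x-x_B)^\top Q_B(x-x_B)\}=0$. Hence $Q_B(x-x_B)=0$ almost surely for every split.
Since $V\subset\range Q_B$, it follows that $Ax=Ax_B$.
\end{proof}

For shifts, let $T=T_1$, let $w\in\R^n$ be a standard Gaussian vector, and put $w_i=T^iw$
for $i\in\Z_n$. Given $b\le n$, the \emph{window} $B_u$ is the matrix with rows
$w_u,\dots,w_{u+b-1}$. Intervals below are intervals of integers, reduced modulo $n$.

\begin{lemma} \label{lem:windows}
Fix a $k$-dimensional model, and let $b=2k+1\le n$. Let $A$ have rows $w_i$ for $i\in S$,
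where $D+[0,b)\subset S\subset\Z_n$ and $D$ is nonempty. Let the rule select $B_u$ with $u$
uniform in $D$. With probability one over $w$, the vectors $w_i$ form a basis of $\R^n$,
every window has $x_{B_u}=x$ almost surely, and for $u\in D$,
\[
    \range Q_{B_u}=\mathrm{span}\{w_i:i\in S+u-D\},\qquad
    \range\bar Q=\mathrm{span}\{w_i:i\in S+D-D\}.
\]
\end{lemma}

\begin{proof}
With probability one, the discrete Fourier transform of $w$ has no zero, so the $w_i$ form
a basis. Since $w_i^\top T^g=w_{i-g}^\top$, we have $B_{u'}T^g=B_u$ exactly when $g=u'-u$.
This gives the two ranges.

It remains to show that each $B_u$ is injective on the support $\X$ of the model. The set
$\Delta=\X-\X$ has Hausdorff dimension at most $2k$. Let $z\in\Delta$ be nonzero.

Suppose that $z$ has at most $b$ nonzero Fourier coefficients. Then
$i\mapsto\langle w_i,z\rangle$ is a nonzero combination of at most $b$ distinct
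exponentials. By the Vandermonde determinant, it cannot vanish at $b$ consecutive indices.
So $B_uz\ne0$.

Otherwise, the vectors $T^{-u-i}z$ with $0\le i<b$ are linearly independent, by the same
determinant. The equation $B_uz=0$ says that $w$ is orthogonal to all of them. On each open
set of $z$ where a given $b\times b$ minor is nonzero, it expresses $b$ coordinates of $w$
as smooth functions of $z$ and the other $n-b$ coordinates. The vectors $w$ that fail for
some such $z$ thus lie in finitely many locally Lipschitz images of subsets of
$\Delta\times\R^{n-b}$. These have Hausdorff dimension at most $2k+n-b<n$, and so have
measure zero.
\end{proof}

\thLower*

\begin{proof}
Take $L$ from \Cref{lem:filter}, with $\tau$ chosen below. Decompose the invariant spaces
$\ker L$ and $\range L=(\ker L)^\perp$ orthogonally into irreducible subspaces. Call $E_i$
\emph{good} if it lies in $\range L$. The other $E_i$ have total dimension at most
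$m/\tau$. If $E_i$ is good and $BL=0$, then $Bx=0$ under its prior, and so $x_B=0$.

\emph{Weighted estimator.} Let $U_1$ be given by \Cref{lem:counts}(b), and put
$U'=\bar Q^\dagger U_1$. Under a good prior, each term $Q_Bx_B$ is zero or lies in $U_1$.
Hence $\xw\in U'$, and
\[
    \E_i\|\xw-x\|^2\ge\E_i\|x-\Pi_{U'}x\|^2=\dim E_i-\tr(\Pi_{E_i}\Pi_{U'}).
\]
The right side is at most $\dim E_i$, so it is also a lower bound for $e_i\dim E_i$.
Summing over the good indices gives
\[
    \sum_ie_i\dim E_i\ge n-m/\tau-\dim U'\ge n-m/\tau-\tau m^2|\G| .
\]
Choose $\tau=(m|\G|)^{-1/2}$.

\emph{Plain average.} Choose $\tau=|\G|^{-1/2}$, and write $\Pi_B=Q_B^\dagger Q_B$. By the
defining property of $x_B$ and Jensen's inequality,
\[
    \E_i\langle x,f_B\rangle=\E_i\|f_B\|^2\le\tr(\Pi_{E_i}\Pi_B).
\]
If $BL=0$, the good indices contribute nothing, so $\sum_i\E_i\|f_B\|^2\le m/\tau$. If
$BL\ne0$, this sum is at most $\rank Q_B\le\tau m|\G|$, by \Cref{lem:counts}(a). Both
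bounds equal $m\sqrt{|\G|}$. Finally,
\[
    \E_i\|\xa-x\|^2\ge\dim E_i-2\,\E_M\E_i\|f_B\|^2 ,
\]
and the right side is at most $\dim E_i$. Summing over $i$ completes the proof.
\end{proof}

\corRank*

\begin{proof}
For $\tau>m/n$, the range of $L$ is a nonzero invariant subspace, so every split has
$BL\ne0$. \Cref{lem:counts} gives $\rank Q_B\le\tau m|\G|$ and
$\rank\bar Q\le\dim U_1\le\tau m^2|\G|$. Let $\tau$ decrease to $m/n$.
\end{proof}

\thSharp*

\begin{proof}
\emph{Lower bounds.} Let the prior be the standard Gaussian on an invariant subspace $\X$.
If $x$ is almost surely a function of $Cx$ for a matrix $C$, then $C$ is injective on $\X$.
Otherwise, the component of $x$ in $\X\cap\ker C$ would be nonconstant and independent of
$Cx$. Taking $C=A$ and $\dim\X=k$ shows that both estimators need $m\ge k$.

For $\xa$, suppose that each sinusoid prior is recovered with probability at least $1/2$.
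Since $e_i\le1$, each $e_i$ has mean at most $1/2$ over the design. \Cref{th:lower} gives
$1/2\ge1-2m/\sqrt n$, that is, $m\ge\sqrt n/4$.

For $\xw$, first fix the operator and the rule. Take $L$ with $\tau=\sqrt{k/(2nm)}$. Let
$F$ be the sum of $\ker L$ and the largest invariant subspace contained in $U_{k/2}$. Then
$F$ is invariant, and
\[
    \dim F\le m/\tau+2\tau m^2n/k=2\sqrt{2nm^3/k}.
\]
We claim that $\dim(\X\cap F)\ge k/2$ whenever $\dim\X=k$ and $\xw=x$ almost surely.

Every invariant subspace is a sum of frequency spaces, so
$\X=(\X\cap\ker L)\oplus(\X\cap\range L)$. The claim is clear if the first summand has
dimension at least $k/2$. Suppose instead that the second does. From $\xw=x$ we get
$\X\subset\range\bar Q$, so \Cref{lem:exact} applies. As $x$ is a function of $Ax$, it is a
function of $Bx$ for every split. Every split is thus injective on $\X$, and has
$\rank(BL)\ge k/2$. \Cref{lem:counts}(b) gives $\X\subset\range\bar Q\subset U_{k/2}$. Hence
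$\X\subset F$, which proves the claim.

Now let $\X$ be the sum of $k/2$ frequency planes, chosen uniformly without replacement.
The planes have total dimension at least $n-2$, so $\dim(\X\cap F)$ has mean at most
$k\dim F/(n-2)$. By Markov's inequality, the probability of exact recovery is at most
\[
    \frac{2\dim F}{n-2}\le\frac{4\sqrt2\,n}{n-2}\sqrt{\frac{m^3}{nk}}
    \le8\sqrt{\frac{m^3}{nk}} .
\]
Averaging over the design, success with probability $1/2$ requires $m^3\ge nk/256$. Hence
$m\ge(nk)^{1/3}/7$.

\emph{Upper bounds.} We use \Cref{lem:windows} with $b=2k+1$. If $S-D=\Z_n$, then every
$Q_{B_u}$ is invertible, and every minimizer returns $x$ on every split. Take
\[
    \ell=\lceil\sqrt n\rceil,\qquad D=[0,\ell),\qquad
    S=[0,\ell+b-1)\cup\{\ell,2\ell,\dots,\ell^2\}.
\]
Then $S-D\supset[1,\ell^2]$ and $|S|\le2\ell+2k$.

If $S+D-D=\Z_n$, then $\bar Q$ is invertible and $\xw=\bar Q^{-1}\bar Qx=x$. Take
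\[
    \ell=\big\lceil(n/(2b^2))^{1/3}\big\rceil,\qquad
    D=[0,b\ell)\cup\{b\ell,2b\ell,\dots,b\ell^2\}.
\]
Then $D-D\supset[-b\ell^2,b\ell^2]$ and $|D+[0,b)|\le2b\ell$. Let $S$ consist of $D+[0,b)$
and the multiples of $2b\ell^2$ in $[0,n)$. Every residue is within $b\ell^2$ of such a
multiple, so $S+D-D=\Z_n$. The multiple $0$ is already in $D$, and so
\[
    |S|\le2b\ell+\frac n{2b\ell^2}\le2b+3(nb/2)^{1/3}\le4k+2+4(nk)^{1/3}. \qedhere
\]
\end{proof}

\thRounds*

\begin{proof}
Let $\mu_0=m$, and let $\mu_l$ be the rank of $\bar Q$ in round $l$. Suppose that $r$ rounds
learn every sinusoid prior, so that $\mu_r=n$. In any round, $x$ is a function of that
round's measurements, because the remaining rounds recover it from them. By
\Cref{lem:exact}, $x$ is then a function of $Bx$ for each split $B$ of that round. Every
split is thus injective on every frequency space. \Cref{cor:rank} gives
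$\mu_l\le\mu_{l-1}^3$, and so $n\le m^{3^r}$.

For the construction, put $b=2k+1$, $\nu=3^r$ and $\ell=\lceil n^{1/\nu}\rceil$. Define
\[
    D_0=\{\pm c\,\ell^i:0\le c<\ell,\ 0\le i<\nu\},\qquad D_l=D_{l-1}+D_{l-1}-D_{l-1}.
\]
Start from the rows $w_i$ with $i\in D_0+[0,b)$, and let round $l$ use the windows indexed
by $D_{l-1}$. By \Cref{lem:windows} and induction, round $l$ returns the projection of $x$
onto the span of the $w_i$ with $i\in D_l+[0,b)$. We use these vectors as the rows for the
next round. As $D_0$ is symmetric, $D_r$ is its $\nu$-fold sumset, which is all of $\Z_n$ by
expansion in base $\ell$. Finally, $m\le b(1+2\nu n^{1/\nu})\le3b\nu n^{1/\nu}$.
\end{proof}

\thUniform*

\begin{proof}
Let $a_1,\dots,a_m$ be the rows of $A$, viewed as vectors. Let $Z_g$ be the set of indices
$i$ for which $a_i$ is not a row of $AT_g$. Then $\dim(V+V_g)\le\dim V+|Z_g|$. For a set $J$
of indices, call $g$ \emph{$J$-admissible} if $|Z_g|\le t$ and $Z_g\cap J=\emptyset$. Let
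$U_J$ be the sum of the spaces $V_g$ over these $g$. It contains $V$, since $Z_e$ is empty.
Put
\[
    K=\min_{|J|\le j}\ (\dim U_J-\dim V).
\]

\emph{Bound on $K$.} We show that $K\le(j+1)t|\G|^{1/(j+1)}$, and may assume $K\ge1$. We
build a tree of depth $j+1$ in which every internal node has $K$ children. A node at depth
$l$ carries an element $h\in\G$ and a list $v_1,\dots,v_l$ of rows of $AT_h$. The root
carries $e$ and the empty list.

Given a node at depth $l\le j$, write $v_c=T_h^\top a_{i_c}$ for $1\le c\le l$, and let
$J=\{i_1,\dots,i_l\}$. The space $T_h^\top U_J$ has dimension at least $\dim V+K$. It is
spanned by the rows of the matrices $AT_{gh}$ with $g$ $J$-admissible. We can therefore
choose $K$ of these rows that are linearly independent modulo $V$. For each chosen row $v$,
fix a $J$-admissible $g$ such that $v$ is a row of $AT_{gh}$. Create a child carrying $gh$
and the list $v_1,\dots,v_l,v$. The old vectors are rows of $AT_{gh}$ because
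$Z_g\cap J=\emptyset$.

Each step satisfies $\dim(V_h+V_{gh})\le\dim V_h+t$. If some leaf carries $h$, it follows
that $(V+V_h)/V$ has dimension at most $(j+1)t$. Fix such an $h$. Every leaf carrying $h$
has its whole list in $V_h$. The new vectors at the children of any node are independent
modulo $V$, so at most $(j+1)t$ of them lie in $V_h$. Hence at most $((j+1)t)^{j+1}$ leaves
carry $h$. Counting all the leaves gives
\[
    K^{j+1}\le|\G|\,\big((j+1)t\big)^{j+1}.
\]

\emph{The random split.} Let $J$ attain the minimum, and put $U=U_J$. The split keeps all
the rows in $J$ with probability at least $\prod_{i<j}(m_1-i)/(m-i)$. If $V_g$ contributes
to $\range Q_B$, then all the rows in $Z_g$ are held out. For $|Z_g|>t$, this has
probability at most $(1-s)^{t+1}$. By a union bound, with the stated probability every
contributing $g$ is $J$-admissible, and then $\range Q_B\subset U$.

For the last assertion, use $Z_g=\{i:a_i\notin V_g\}$ instead. The only change is that the
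old vectors at a child are known to lie in $V_{gh}$, but need not be rows of $AT_{gh}$.
Being a row is needed only at internal nodes. When $j\le1$, the list at an internal node is
empty or consists of the row just chosen. The proof therefore applies to $\Rch(B)$.
\end{proof}

\corUniform*

\begin{proof}
1. Apply \Cref{th:uniform} with $j=\lfloor\beta\rfloor$ and $t=\lceil C\log n\rceil$. For a
large constant $C$, the term $|\G|(1-m_1/m)^{t+1}$ tends to zero. The excess dimension is
$O(n^{\beta/(j+1)}\log n)=o(n)$.

2. Let $j=\lfloor\beta\rfloor$, and let $q\to\infty$ through primes. The group
$\mathrm{GL}_j(\mathbb F_q)$ permutes $q^j$ pixels indexed by $\mathbb F_q^j$. Add $q^j$
pixels that it fixes, so that $n=2q^j$ and $|\G|\le n^j$. Observe the fixed pixels and the
$j$ pixels of a basis of $\mathbb F_q^j$. With probability $1-s^j-o(1)$, some basis pixel is
held out. The group can move it to any vector outside the span of the other $j-1$, while
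fixing those. Such elements leave the split unchanged, so $\rank Q_B\ge n-q^{j-1}$.

3. Take $U$ from the first part, with $j=1$. Then $K=\dim U-\dim V=o(d)$, and
$\range Q_B\subset U$ with probability $\pi\ge s-o(1)$. Use the norm
$\|z\|_*=(\sum_i\E_i\|z\|^2)^{1/2}$, for which $\|\Pi_Ex\|_*^2=\dim E$. If
$\range Q_B\subset U$, then $\Pi_{U^\perp}f_B=0$. For any other split, the inclusion
$V\subset\range Q_B$ implies that $\Pi_{V^\perp}$ commutes with $Q_B^\dagger Q_B$. Hence
\[
    \|\Pi_{U^\perp}f_B\|_*\le\|\Pi_{V^\perp}f_B\|_*\le\|\Pi_{V^\perp}x_B\|_*
    \le\|\Pi_{V^\perp}x\|_*=\sqrt d .
\]
The triangle inequality now gives
\[
    \|\xa-x\|_*\ge\|\Pi_{U^\perp}(\xa-x)\|_*\ge\sqrt{d-K}-(1-\pi)\sqrt d
    \ge(s-o(1))\sqrt d . \qedhere
\]
\end{proof}

\propConverse*

\begin{proof}
If $u\in\Rch(B)$, write $u=\sum_gu_g$ with $u_g\in V_g$ and $\row(B)\subset V_g$. Each pair
$(Bx,\langle u_g,x\rangle)$ is a known linear function of $AT_gx$, which has the law of
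$Ax$. This determines each term $\E\{\langle u_g,x\rangle\mid Bx\}$.

Otherwise, choose $z\perp\Rch(B)$ with $\langle u,z\rangle\ne0$. Note that $Bz=0$. For each
$g$ with $\row(B)\not\subset V_g$, choose $z_g\perp V_g$ with $Bz_g\ne0$. Since $BT_g\ne B$
for $g\ne e$, there is a small ball $\Omega$ such that $B\Omega$ is disjoint from
$BT_g\Omega$ for all $g\ne e$. Let $\psi\ge0$ be smooth, nonzero and compactly supported in
$\Omega$. Using directional derivatives, define
\[
    \varphi=\partial_z\Big(\prod_g\partial_{z_g}\Big)\psi,\qquad
    p_\pm(x)=\gamma(x)\pm\epsilon\sum_{h\in\G}\varphi(T_h^{-1}x),
\]
where $\gamma$ is the standard Gaussian density. For small $\epsilon>0$, both $p_\pm$ are
smooth, positive and invariant probability densities.

For every $h$, one of the directions of differentiation lies in $\ker(AT_h)=V_h^\perp$. The
image of the signed measure $\varphi\,dx$ under $AT_h$ is therefore zero. So $p_+$ and $p_-$
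give the same law of $Ax$, and hence of $Bx$.

Now consider the image of $\langle u,x\rangle(p_+-p_-)\,dx$ under $B$. On $B\Omega$, only
the term $h=e$ contributes. Integrating by parts along $z\in\ker B$ shows that its density
on $\range B$ is
\[
    -2\epsilon\,\langle u,z\rangle\Big(\prod_g\partial_{Bz_g}\Big)\Psi ,
\]
where $\Psi$ is the density of the image of $\psi\,dx$. This function is supported in
$B\Omega$. It is nonzero, because its Fourier transform is a nonzero polynomial times a
nonzero entire function. The two priors thus give different functions
$\langle u,x_B\rangle$.
\end{proof}

\end{document}
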